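# On the definiteness hypothesis in the complex complementarity problem

Claude

*Autonomous unpublished manuscript*

Let $S$ be a closed convex cone in $\mathbb C^p$, $p\ge 2$, with polar $S^*$. If $M\in\mathbb C^{p\times p}$ is positive definite, the system

$$z\in S,\qquad Mz+q\in S^*,\qquad \operatorname{Re}z^H(Mz+q)=0$$

has exactly one solution for every $q$. We ask how far this hypothesis can be relaxed on a prescribed cone. The departure from it is measured by $d(M)=-\min_{|z|=1}\operatorname{Re}z^HMz/\|M\|$. Below, $c$ and $C$ are positive constants depending only on $p$.

On every cone defined by $m\ge1$ linear inequalities, some matrix with $d(M)\ge c/m$ still gives exactly one solution for every $q$. For each $m\ge2p$ we construct such a cone on which no matrix with $d(M)>C/m$ does so. If only existence is required, every closed convex cone admits a matrix with $d(M)\ge c$.

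On a typical pointed cone with interior points, in the sense of Baire category, uniqueness for all $q$ forces $M$ to be positive semi-definite.

## Introduction

Mond [8], extending work of Dorn [2] and McCallum [6], proved that a positive definite matrix makes the complex complementarity problem solvable for every $q$ on every polyhedral cone. The solution is unique; see Parida and Sahoo [10]. The role of polyhedrality in existence theorems of this kind was examined by Gowda and Seidman [4]. Our subject is the hypothesis on the matrix.

If the cone may vary, positive definiteness is necessary, as one sees by taking rays. Németh and Németh [9] obtained the corresponding characterization for real simplicial cones. On a fixed cone, unique solvability was characterized by Samelson, Thrall and Wesler [12] for the orthant, by Robinson [11] for polyhedral cones, and by Yang and Yuan [13] for second-order cones. Such criteria admit matrices far from semi-definite. Indeed, we show that every polyhedral cone in $\mathbb R^n$, $n\ge2$, admits a real matrix with $d(M)\ge1/7$ (Theorem 7).

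In Mond's setting this margin can be made arbitrarily small on a single cone. Its least value among cones defined by $m$ inequalities has exact order $1/m$, in every dimension $p\geq2$ (Theorems 4 and 5). To attain this order, a cone must have as many faces as McMullen's upper bound theorem [7] permits, up to a constant factor. Theorem 3 treats existence alone, and Theorem 6 treats typical cones.

We rely on Robinson's criterion throughout. Products of polygons are a familiar source of polytopes with many faces [1], and the category method is standard in convexity [5]. The new step in the construction is to control the directions of the faces.

## Notation and statement of problem

We write $z^H$ for the conjugate transpose and put $\langle x,y\rangle=\operatorname{Re}x^Hy$. Spans, dimensions, orthogonality and linear functionals are taken over the reals. The polar of $S$ is $S^*=\{w:\langle z,w\rangle\ge0\text{ for all }z\in S\}$, and $\|M\|$ is the operator norm. Throughout, $p\ge2$. The positive constants $c,C$ depend only on $p$, unless otherwise stated, and may change from line to line.

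PROBLEM (CCP). Given $S$, $M$ and $q$, find $z\in S$ with $Mz+q\in S^*$ and $\langle z,Mz+q\rangle=0$.

Let $P(S)$ be the set of complex matrices for which Problem (CCP) has exactly one solution for every $q$. It is closed under positive scaling and contains all positive definite matrices [3, Theorem 2.3.3]. Put

$$\lambda(M)=\min_{|z|=1}\langle z,Mz\rangle,\qquad d(M)=-\frac{\lambda(M)}{\|M\|},\qquad \delta(S)=\sup_{0\ne M\in P(S)}d(M).$$

Thus $\delta(S)\le1$, and $M$ is positive semi-definite when $\lambda(M)\ge0$.

Write $M=H+K$, with $H$ hermitian and $K$ skew-hermitian. Two observations will be used repeatedly. First, $\langle z,Mz\rangle=\langle z,Hz\rangle$ is unchanged when $z$ is replaced by $e^{i\phi}z$, and $\phi$ can be chosen to put $e^{i\phi}z$ in any given real hyperplane through the origin.

Second, suppose that $\lambda(M)=-\varepsilon<0$ and that $u$ is a unit vector with $Hu=-\varepsilon u$. Then $H+\varepsilon I$ annihilates $u$ and has norm at most $2\|H\|$, so

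$$\langle x,Hx\rangle\le2\|H\|\,|x-u|^2-\varepsilon|x|^2\qquad\text{for all }x.\tag{1}$$

## Faces and determinants

Let $\Pi$ be the nearest point map onto $S$. By Moreau's decomposition, the orthogonal pairs $(z,w)\in S\times S^*$ are exactly the pairs $(\Pi a,\Pi a-a)$, where $a=z-w$. Hence the solutions of Problem (CCP) correspond bijectively to the roots of $\Phi(a)=-q$, where

$$\Phi(a)=M\Pi a+a-\Pi a.\tag{2}$$

For a subspace $T$ with orthonormal basis $(x_j)$, put $\det_TM=\det(\langle x_i,Mx_j\rangle)$, with $\det_{\{0\}}M=1$. Any other basis gives a determinant of the same sign. If $S$ is polyhedral and $T$ is the span of a face $F$, then $\Phi$ is linear on the full-dimensional cone $F-(S^*\cap T^\perp)$, and its determinant there is $\det_TM$.

We shall use the following result of Robinson [11]; see also [3, Section 4.3].

THEOREM 1. *Let $S$ be a polyhedral cone in a Euclidean space and $M$ a real-linear map. The complementarity problem has exactly one solution for every $q$ if, and only if, the numbers $\det_TM$, as $T$ ranges over the spans of the faces of $S$, are non-zero and have the same sign.*

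For a pointed cone this sign must be positive. On the plane spanned by $y$ and $x$, the sign in question is that of

$$\Delta(y,x)=\langle y,Hy\rangle\langle x,Hx\rangle-\langle x,Hy\rangle^2+\langle x,Ky\rangle^2.\tag{3}$$

The next statement is the upper bound theorem [7], applied to a section of $S^*$ modulo its lineality space. That section is a polytope of dimension at most $2p-1$ with at most $m$ vertices.

THEOREM 2. *A cone in $\mathbb C^p$ defined by $m\ge1$ linear inequalities has at most $Cm^{p-1}$ faces.*

## A family of indefinite matrices

Let

$$\Sigma=\{(u,v)\in\mathbb C^p\times\mathbb C^p:\ |u|=1,\ 1\le|v|\le2,\ \langle u,v\rangle=0\}.$$

This is a compact manifold with boundary, of dimension $4p-2$. We give it surface measure, normalized to have total mass one. For $(u,v)\in\Sigma$ and $-1\le\theta\le1$, put

$$K=vu^H-uv^H+(v^Hu)uu^H,\qquad M_\theta=I-(1+\theta)uu^H+K.$$

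Since $v^Hu$ is purely imaginary, $K$ is skew-hermitian. Moreover

$$M_\theta u=v-\theta u,\qquad\lambda(M_\theta)=-\theta,\qquad\|M_\theta\|\le7.\tag{4}$$

LEMMA 1. *Let $S\subset\mathbb C^p$ be a closed convex cone and $0<\varepsilon\le1$. For all $(u,v)\in\Sigma$ outside a set of measure at most $C\varepsilon^{p-1}$, and all $\theta\in[-1,\varepsilon]$, the only solution of Problem (CCP) with matrix $M_\theta$ and $q=0$ is $z=0$.*

Proof. Suppose that $z$ is a unit solution, and put $w=M_\theta z$. Then $(1+\theta)|u^Hz|^2=1$, so $\theta\ge0$ and $|u^Hz|\ge(1+\varepsilon)^{-1/2}$. For a suitable $\phi$ it follows that $|e^{i\phi}z-u|\le\sqrt\varepsilon$. By (4), $|e^{i\phi}w-v|\le8\sqrt\varepsilon$.

The unit vector $a=(z-w)/|z-w|$ satisfies $|\Pi a|\ge1/8$, and

$$e^{i\phi}(z,w)=e^{i\phi}(\Pi a,\Pi a-a)/|\Pi a|.$$

On the set where $|a|=1$ and $|\Pi a|\ge1/8$, the right side is a Lipschitz function of $(e^{i\phi},a)$, with an absolute constant. This set lies in the product of a circle and a sphere, which has dimension $2p$.

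The exceptional pairs $(u,v)$ are therefore covered by $C\varepsilon^{-p}$ balls of radius $C\sqrt\varepsilon$. Each ball meets $\Sigma$ in a set of measure at most $C\varepsilon^{2p-1}$. ∎

## Approximation by product sets

The next lemma will provide the directions of the faces. It approximates a vector closely in general, and more closely still with respect to a given linear functional.

LEMMA 2. *Let $k\ge2$ and $B\ge1$. There is a constant $C=C(k,B)$ such that, for each $\rho\in(0,1]$, there are sets $G_1,\dots,G_k\subset\mathbb C$, each with at most $C\rho^{-2}$ elements, having the following property. Suppose that $s\in\{1,2,4,\dots\}$, $\rho s\le1$, $0\le\tau\le B$, and that $\xi,\kappa\in\mathbb C^k$ satisfy*

$$B^{-1}\le|\xi_j|\le B\ \ (1\le j\le k),\qquad|\kappa|\le B,\qquad|\kappa|\le B\min(|\operatorname{Re}\kappa_1|,|\operatorname{Re}\kappa_2|).$$

*Then there are $\tau'>0$ and $\beta\in G_1\times\dots\times G_k$ with*

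$$|\tau'-\tau|\le C\rho/s,\qquad|\tau'\beta-\xi|\le C\rho s,\qquad|\langle\kappa,\tau'\beta-\xi\rangle|\le C\rho/s.\tag{5}$$

Proof. We give a rule that produces $\tau'$ and $\beta$, and take for $G_j$ the set of all resulting values of $\beta_j$. Constants in this proof depend on $k$ and $B$.

Put $r=\rho s\le1$. Replacing $\tau$ by $\max(\tau,\rho/s)$, we may assume that $\tau\ge\rho/s$. Choose $\sigma\in\{B,B/2,B/4,\dots\}$ with $\sigma/2<\tau\le\sigma$, and put

$$X=(s^2\sigma)^{-1/(2k)}.$$

Let $Q_j$ be the least power of the $j$-th prime, the zeroth power included, with $Q_j\ge X$. Put $Q=Q_1\cdots Q_k$. If $X\le1$ then $Q=1$; otherwise $Q\le CX^k\le CX^{2k}$. In both cases

$$r(Q-1)\le C\rho/(s\sigma)\le C.\tag{6}$$

Choose integers $n_j,n_j'$, with $0\le n_j'\le2\pi/r$, such that $r(n_j+in_j')$ is within $2r$ of a logarithm of $\xi_j/\tau$. By the Chinese remainder theorem there is an integer $n$, with $0\le n<Q$, such that $n\equiv n_j\pmod{Q_j}$ for all $j$. Put

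$$\tau'=\tau e^{rn},\qquad\gamma_j=\exp\big(r(n_j-n+in_j')\big).$$

By (6) and the choice of $n_j,n_j'$,

$$0\le\tau'-\tau\le C\rho/s,\quad\sigma/2\le\tau'\le C\sigma,\quad|\tau'\gamma-\xi|\le Cr,\quad\big|\log(\sigma|\gamma_j|)\big|\le C.\tag{7}$$

Now $Q_j$ divides $n_j-n$, and $rQ_j\le C$ by (6). For fixed $s$ and $\sigma$, the last inequality in (7) therefore leaves at most $C/(r^2Q_j)$ possibilities for $\gamma_j$.

If $\kappa=0$, take $\beta=\gamma$. Otherwise take

$$\beta_1=\gamma_1+\frac{a_1\rho}{\sigma},\qquad\beta_2=\gamma_2+\frac{a_2\rho}{s\sigma},\qquad\beta_j=\gamma_j\quad(j\ge3),$$

with integers $a_1,a_2$ chosen as follows. For $a_1=a_2=0$, the error $\langle\kappa,\tau'\beta-\xi\rangle$ has modulus at most $C|\kappa|\rho s$. A unit change of $a_1$ alters it by a fixed real amount whose modulus lies between $c|\kappa|\rho$ and $C|\kappa|\rho$. So some $a_1$ with $|a_1|\le Cs$ reduces its modulus to at most $C|\kappa|\rho$. In the same way, some $a_2$ with $|a_2|\le Cs$ then reduces it to at most $C|\kappa|\rho/s$. These changes move $\tau'\beta$ by at most $C\rho s$, so (5) holds.

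For fixed $s$ and $\sigma$, the number of possible values of $\beta_j$ is at most

$$\frac{Cs}{r^2Q_j}\le C\rho^{-2}s^{-1+1/k}\sigma^{1/(2k)}.$$

Since $k\ge2$, the sum over all $s$ and $\sigma$ is at most $C\rho^{-2}$. ∎

## Frames

In this section $p\ge3$ and $k=p-1$. Write the first coordinate of $z$ as $t(z)+i\tau(z)$. Put $W=\ker\tau$ and $E=\ker t\cap\ker\tau$, and let $e_1$ be the first unit vector.

A *frame* consists of a point $y\in e_1+E$ and linear functionals $f_1,\dots,f_{2k}$ on $\mathbb C^p$ that vanish at $y$. We parametrize frames by $y-e_1$ and the restrictions of the $f_a$ to $\ker t$. These parameters range over a real vector space, and $f_a(z)=f_a(z-t(z)y)$ is a polynomial in them. Put $\zeta_j=f_j+if_{k+j}$ and $\zeta=(\zeta_1,\dots,\zeta_k)$.

A frame is *regular* if the restrictions of the $f_a$ to $E$ are linearly independent. Then $(t,\tau,\zeta)$ is a system of real-linear coordinates on $\mathbb C^p$, in which $y=(1,0,0)$. For skew-hermitian $K$ we have $\langle y,Ky\rangle=0$, and hence

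$$\langle z,Ky\rangle=\kappa_0\tau(z)+\langle\kappa,\zeta(z)\rangle\tag{8}$$

for unique $\kappa_0\in\mathbb R$ and $\kappa\in\mathbb C^k$.

LEMMA 3. *There are regular frames $(y^l,f^l)$, $1\le l\le L$, and a number $B\ge1$, depending only on $p$, with the following properties.*

*(a) $f_a^l(y^{l'})>0$ for all $a$ and all $l\ne l'$.*

*(b) For every hermitian $H\neq0$, skew-hermitian $K$ and unit vector $u$, one of the frames satisfies*

$$|\langle y,Hy\rangle|\ge\|H\|/B,\qquad\min_{j,\phi}|\zeta_j(e^{i\phi}u)|\ge1/B,\qquad|\kappa|\le B\min(|\operatorname{Re}\kappa_1|,|\operatorname{Re}\kappa_2|).$$

Proof. Let $A$ be a real skew bilinear form on $W$. For a regular frame, define $\kappa$ by $A(z,y)=\langle\kappa,\zeta(z)\rangle$ for $z\in E$. This agrees with (8) when $A(z,z')=\langle z,Kz'\rangle$.

Suppose that $H$, $A$ and $u$ are non-zero. Each of the following polynomials in the frame is not identically zero.

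1. The polynomial $\langle y,Hy\rangle$. Otherwise the hermitian form would vanish on $W$, and hence on $\mathbb C^p$.
2. For each $j$, the polynomial $f_j(u)f_{k+j}(iu)-f_j(iu)f_{k+j}(u)$. Take $y\notin\mathbb Cu$; the four values can then be prescribed freely.
3. For $a=1,2$, the determinant of $f_1,\dots,f_{2k}$ on $E$, with $f_a$ replaced by $A(\cdot,y)$. Since $e_1+E$ spans $W$, some $y$ has $A(\cdot,y)\ne0$. This functional vanishes at $y$, so its restriction to $E$ is non-zero and can be completed to a basis.

The product of these polynomials is a non-zero element of a space $V$ of polynomials whose degree is bounded in terms of $p$ alone. Let $L=\dim V$. The $L$-tuples of frames at which evaluation is injective on $V$ form a dense open set, since a non-zero determinant defines them. The $L$-tuples of regular frames also form a dense open set.

Condition (a) is open. It is satisfied by taking $y^l=e_1+b_l$ and $f_a^l(z)=t(z)-\langle b_l,z\rangle$, with distinct unit vectors $b_l\in E$. We may therefore fix an $L$-tuple having all three properties.

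For every non-zero $H,A,u$, the above product is then non-zero at one of the chosen frames. By Cramer's rule, the four quantities

$$|\langle y,Hy\rangle|,\qquad\min_{j,\phi}|\zeta_j(e^{i\phi}u)|,\qquad|\operatorname{Re}\kappa_1|,\qquad|\operatorname{Re}\kappa_2|$$

are positive at that frame. The maximum over the frames of their minimum is continuous in $(H,A,u)$. It is thus bounded away from zero when $\|H\|=\|A\|=|u|=1$.

Since $|\kappa|\le C\|A\|$, homogeneity gives (b) when the form induced by $K$ on $W$ is non-zero. If that form is zero, then $\kappa=0$ in every frame, and we obtain the first two inequalities by using any non-zero $A$. ∎

## Solvability on a prescribed cone

We begin with the conclusion of Mond's theorem as he stated it, namely existence.

THEOREM 3. *For every closed convex cone $S\subset\mathbb C^p$ there is a matrix $M$ with $d(M)\ge c$ for which Problem (CCP) has a solution for every $q$.*

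Proof. Choose $\varepsilon=\varepsilon(p)$ so that the exceptional set in Lemma 1 has measure less than one, and take $(u,v)$ outside it. Join $M_\varepsilon$ to $M_{-1}=I+K$ through the matrices $M_\theta$. Then join $I+K$ to $I$ through positive definite matrices.

Along this path the map (2) is positively homogeneous and vanishes only at the origin. At the end of the path it is the identity. The map belonging to $M_\varepsilon$ therefore has degree one, and is surjective. By (4), $d(M_\varepsilon)\ge\varepsilon/7$. ∎

If uniqueness is to be retained, the guaranteed improvement depends on the cone.

THEOREM 4. *If a polyhedral cone $S\subset\mathbb C^p$ has $N$ faces, then $\delta(S)\ge cN^{-1/(p-1)}$. In particular, if $S$ is defined by $m\ge1$ linear inequalities, then $\delta(S)\ge c/m$.*

Proof. Apply Lemma 1 to the span $T$ of each face, with $\varepsilon=cN^{-1/(p-1)}$. For small $c$, the exceptional sets do not cover $\Sigma$. Take $(u,v)$ outside all of them.

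Since $T^*=T^\perp$, we have $\det_TM_\theta\ne0$ for every such $T$ and every $\theta\in[-1,\varepsilon]$. These determinants are positive at $\theta=-1$, where the matrix is positive definite. They are therefore positive at $\theta=\varepsilon$. Theorem 1 gives $M_\varepsilon\in P(S)$, and $d(M_\varepsilon)\ge\varepsilon/7$.

The second assertion follows from Theorem 2. ∎

Our main result shows that this order cannot be improved.

THEOREM 5. *For every $m\ge2p$ there is a pointed polyhedral cone $S\subset\mathbb C^p$, with interior points and defined by at most $m$ linear inequalities, such that $\delta(S)\le C/m$. That is, if Problem (CCP) on this cone has exactly one solution for every $q$, then*

$$\operatorname{Re}z^HMz\ge-\frac Cm\|M\|\,|z|^2\qquad\text{for all }z\in\mathbb C^p.$$

Proof. For bounded $m$ any full-dimensional simplicial cone will do, because $\delta\le1$. It therefore suffices to construct, for each $\rho\in(0,1]$, a cone with at most $C\rho^{-2}$ inequalities and $\delta(S)\le C\rho^2$.

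First let $p=2$. Take a real hyperplane $W$ with unit normal $e$. Choose unit vectors $x_1,\dots,x_g\in W$, not coplanar, with $g\le C\rho^{-2}$, such that every unit vector in $W$ is within $\rho$ of one of them. They are the vertices of a three-dimensional polytope, which has at most $2g-4$ facets. For $\eta>0$, let $S$ be the cone generated by the vectors $x_j+\eta e$.

Suppose that $\|M\|=1$ and $\lambda(M)\le-3\rho^2$. The eigenvector in (1) can be taken in $W$, so $\langle x_j,Mx_j\rangle\le-\rho^2$ for some $j$. If $\eta$ is small, independently of $M$, the form is also negative at $x_j+\eta e$, which spans an extreme ray. Thus $M\notin P(S)$ by Theorem 1.

Now let $p\ge3$ and $k=p-1$. Fix the frames of Lemma 3. Enlarge $B$ so that, in each frame, it bounds $|\zeta_j(u)|$, $|\kappa_0|$ and $|\kappa|$ whenever $|u|=1$ and $\|K\|\le1$. Take the sets $G_j$ from Lemma 2. Allowing repetitions, list them as

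$$G_j=\{\beta_{j1},\dots,\beta_{jg}\},\qquad g\le C\rho^{-2}.$$

*The cone.* Put $\nu_a=\exp(i\pi a/(4g))$ for $1\le a\le2g$. These numbers lie in the closed first quadrant. For $1\le b\le g$, define $\alpha_b\in\mathbb C$ by

$$\langle\nu_{2b-1},\alpha_b\rangle=\langle\nu_{2b},\alpha_b\rangle=1.$$

Then $\langle\nu_a,\alpha_b\rangle<1$ for every other $a$.

For $\eta>0$, let $S_\eta$ be defined by $t(z)\ge0$, $\tau(z)\ge0$ and

$$\big\langle\nu_a,\ \zeta_j^l(z)-\tau(z)\beta_{jb}\big\rangle+\eta\,t(z)\ge0\tag{9}$$

for $1\le l\le L$, $1\le j\le k$, $1\le b\le g$ and $a\in\{2b-1,2b\}$. There are $2+2Lkg\le C\rho^{-2}$ inequalities.

*Its faces.* Fix $l$ and indices $b_1,\dots,b_k$, and put $\beta=(\beta_{1b_1},\dots,\beta_{kb_k})$. In the coordinates of the $l$-th frame, put

$$y_\eta=\big(1,0,-\eta(\alpha_{b_1},\dots,\alpha_{b_k})\big),\qquad x_\beta=(0,1,\beta).$$

Then $y_\eta\to y^l$ as $\eta\to0$. By Lemma 3(a), the inequalities (9) belonging to the other frames are strict at $y_\eta$ for small $\eta$. Those belonging to the $l$-th frame hold at $y_\eta$, with equality exactly when $b=b_j$.

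The active functionals at $y_\eta$ are thus $\tau$ and $2k$ others. They are linearly independent, and the latter $2k$ also vanish at $x_\beta$. It follows that $S_\eta$ has interior points, that $y_\eta$ spans a one-dimensional face, and that $y_\eta,x_\beta$ span a two-dimensional face. The first face is a ray because $t\ge0$, so $S_\eta$ is pointed. By Theorem 1,

$$\langle y_\eta,My_\eta\rangle>0,\qquad\Delta(y_\eta,x_\beta)>0\qquad\text{for all }M\in P(S_\eta).\tag{10}$$

*The estimate.* We claim that there is $\Lambda=\Lambda(p)\ge1$ such that, whenever $\|M\|=1$ and $\lambda(M)\le-\Lambda\rho^2$, some $l$ and $\beta$ satisfy

$$\min\{\langle y^l,My^l\rangle,\ \Delta(y^l,x_\beta)\}<0.\tag{11}$$

Put $\varepsilon=-\lambda(M)$ and $h=\|H\|$, so that $\Lambda\rho^2\le\varepsilon\le h\le1$. Take a unit vector $u$ with $Hu=-\varepsilon u$, and choose a frame by Lemma 3(b). If $\langle y,Hy\rangle<0$, then (11) holds. We may therefore assume that

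$$\langle y,Hy\rangle\ge h/B.\tag{12}$$

Multiply $u$ by a complex number of modulus one so that $\langle u,Ky\rangle=0$ and $\tau(u)\ge0$. Let $s$ be the power of two with $\tfrac12h^{-1/2}<s\le h^{-1/2}$. Then $\rho s\le\Lambda^{-1/2}\le1$.

Apply Lemma 2 to $s$, $\tau(u)$, $\xi=\zeta(u)$ and the vector $\kappa$ of (8). Put

$$x=t(u)y+\tau'x_\beta.$$

The coordinates of $x-u$ are $(0,\tau'-\tau(u),\tau'\beta-\xi)$. Since $\langle x,Ky\rangle=\langle x-u,Ky\rangle$, relations (5) and (8) give

$$|x-u|\le C\rho h^{-1/2}\le C\Lambda^{-1/2},\qquad|\langle x,Ky\rangle|\le C\rho h^{1/2}.\tag{13}$$

The constants here do not depend on $\Lambda$. For large $\Lambda$ we have $|x|\ge1/2$, and (1) gives

$$\langle x,Hx\rangle\le C\rho^2-\varepsilon/4\le-\varepsilon/8.$$

Combining this with (3), (12) and (13), we find that

$$\tau'^2\Delta(y,x_\beta)=\Delta(y,x)\le h\Big(C\rho^2-\frac{\varepsilon}{8B}\Big)<0$$

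when $\Lambda$ is large enough. This proves the claim.

The matrices in the claim form a compact set, and there are finitely many choices of $l$ and $\beta$. Hence, for one sufficiently small $\eta$, the claim remains true with $y^l$ replaced by the corresponding $y_\eta$. By (10), none of these matrices belongs to $P(S_\eta)$. Thus $\delta(S_\eta)\le\Lambda\rho^2$. ∎

COROLLARY. *The infimum of $\delta(S)$ over the polyhedral cones in $\mathbb C^p$ with at most $N$ faces lies between $cN^{-1/(p-1)}$ and $CN^{-1/(p-1)}$.*

Proof. Combine Theorems 2, 4 and 5. ∎

## Non-polyhedral cones

By Theorem 4, no polyhedral cone forces semi-definiteness exactly. Other cones do.

Let $\mathcal K$ be the set of pointed closed convex cones in $\mathbb C^p$ with interior points. Measure the distance between two cones by the Hausdorff distance between their intersections with the unit ball. Then $\mathcal K$ is an open subset of the compact metric space of all closed convex cones, so it is a Baire space.

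THEOREM 6. *For every $S$ in a dense $G_\delta$ subset of $\mathcal K$, the following holds: if Problem (CCP) has at most one solution for every $q$, then $M$ is positive semi-definite. For these cones, the interior of $P(S)$ consists exactly of the positive definite matrices.*

Proof. Call $(S,M)$ *folded* if the map (2) has Brouwer degree $1$ on some ball and $-1$ on another, relative to suitable values. This is an open condition, since $\Phi(a)$ is jointly continuous in $(S,M,a)$. A continuous injection of Euclidean space into itself either preserves orientation everywhere or reverses it everywhere. So for a folded pair some $q$ has at least two solutions.

If $S$ is pointed and polyhedral, $\Phi$ is the identity on $-S^*$. In that case $(S,M)$ is folded as soon as $\det_TM<0$ for the span $T$ of some face.

For $\varepsilon>0$, let $\mathcal M_\varepsilon$ be the compact set where $\|M\|=1$ and $\lambda(M)\le-\varepsilon$. Let $\mathcal U_\varepsilon$ be the set of $S\in\mathcal K$ such that $(S,M)$ is folded for every $M\in\mathcal M_\varepsilon$. It is open. If it is also dense, then $\bigcap_j\mathcal U_{1/j}$ has the stated properties.

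To prove density, it suffices to approximate a cone $S_0$ with a compact, smooth, strictly convex section $D=S_0\cap\{\ell=1\}$, where $\ell$ is a linear functional. Call $(y,x)$ a *tangent pair* if $y$ lies on the relative boundary of $D$ and $x\ne0$ is tangent to that boundary at $y$. We first show that each $M\in\mathcal M_\varepsilon$ has a tangent pair with

$$\min\{\langle y,My\rangle,\ \Delta(y,x)\}<0.\tag{14}$$

We may assume that the form of $M$ is non-negative on $\partial S_0$. Take $u$ with $\langle u,Mu\rangle<0$. The circle $\{e^{i\phi}u\}$ misses $\partial S_0$ and cannot lie inside $S_0$, so $\mathbb Cu\cap S_0=\{0\}$. Hence $(\mathbb Cu)^\perp$ meets the interior of the pointed cone $S_0^*$. Having dimension at least two, it also contains a non-zero boundary point of $S_0^*$. Thus the tangent hyperplane to $S_0$ at some boundary point $y_0$ of $D$ contains $\mathbb Cu$.

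For each boundary point $y$ near $y_0$, project $u$ onto the complex orthogonal complement of the normal at $y$. This gives a vector $u_y$ with $\langle u_y,Mu_y\rangle<0$ and with $\mathbb Cu_y$ in the tangent hyperplane at $y$.

One such $y$ has $\langle y,Hy\rangle>0$. Otherwise an open piece of $\partial S_0$ would lie in the quadric $\langle z,Hz\rangle=0$. Since $\ker H$ has codimension at least two, that piece would contain a regular point of the quadric, near which the two smooth hypersurfaces coincide. The quadric is invariant under complex scaling. So $\partial S_0$ would contain a plane sector, contrary to strict convexity.

For this $y$, choose the phase of $u_y$ so that $\langle u_y,Ky\rangle=0$. By (3), $\Delta(y,u_y)<0$. Then (14) holds with $x=u_y-\ell(u_y)y$.

By compactness, finitely many tangent pairs $(y_j,x_j)$ suffice for all $M\in\mathcal M_\varepsilon$. After a small perturbation we may suppose that the $y_j$ are distinct. Form the convex hull of the points $y_j$, the points $y_j+\eta x_j$, and enough further boundary points to approximate $D$ closely.

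For small $\eta>0$, strict convexity shows that the tangent hyperplane at $y_j$ supports this polytope in the edge $[y_j,y_j+\eta x_j]$. The cone over the polytope therefore has faces with spans $\mathbb Ry_j$ and $\operatorname{span}(y_j,x_j)$. By (14), it belongs to $\mathcal U_\varepsilon$. ∎

## Special cases

Theorem 5 depends on both features of Mond's setting: general polyhedral cones and complex scalars.

If $S$ is a product of plane sectors, as in McCallum's paper [6], then $I+\Lambda e_1e_2^H$ belongs to $P(S)$ for every $\Lambda>0$. Indeed, the coordinates of the solution are determined one after another by projections. Letting $\Lambda\to\infty$ gives $\delta(S)\ge1/2$.

In real space there is a lower bound independent of both the cone and the dimension.

THEOREM 7. *For every polyhedral cone $S\subset\mathbb R^n$, $n\ge2$, there is a real matrix $M$ with $d(M)\ge1/7$ for which the real complementarity problem has exactly one solution for every $q$.*

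Proof. We use Theorem 1. If $S$ has no interior points, take $M=I-2ee^T$, with $e$ a unit vector orthogonal to $S$. We may therefore assume that $S^*$ is pointed.

Suppose first that $S^*$ contains unit vectors $a,b$ at angle $\pi/4$. Let $R$ be the orthogonal projection onto their span, and put

$$M=\Lambda ba^T+R+\sigma(I-R),\qquad\Lambda>0,\quad0<\sigma<1.$$

Let $T$ be the span of a face, and let $a',b'$ be the projections of $a,b$ onto $RT$. Then $\langle a',b'\rangle\ge0$. This is clear if $RT$ has dimension zero or two. Otherwise $RT$ is spanned by $Rx$ for some $x\in S$, and

$$\langle a',b'\rangle=\langle a,x\rangle\langle b,x\rangle/|Rx|^2\ge0.$$

Choose a basis of $T$ consisting of lifts of an orthonormal basis of $RT$, followed by an orthonormal basis of $T\cap\ker R$. In this basis the determinant is

$$\sigma^{\dim(T\cap\ker R)}\big(1+\Lambda\langle a',b'\rangle+O(\sigma)\big).$$

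For fixed $\Lambda$ and small $\sigma$, it is positive for every face. As $\Lambda\to\infty$, $d(M)$ tends to $d(ba^T)=(1-1/\sqrt2)/2>1/7$.

In the remaining case, convexity shows that any two non-zero vectors of $S^*$ make an angle less than $\pi/4$. Let $e$ be a unit vector in $S^*$, or any unit vector if $S^*=\{0\}$. Every non-zero vector at angle at most $\pi/4$ from $e$ is interior to $S$. Hence $2\langle x,e\rangle^2<|x|^2$ for all non-zero $x$ in the span of a proper face.

With a unit vector $e'\perp e$, put

$$M=I-2ee^T+2(e'e^T-ee'^T).$$

This matrix is positive definite on the span of every proper face, and $\det M=3$. Also $\lambda(M)=-1$ and $\|M\|\le3$, so $d(M)\ge1/3$. ∎
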